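# Global Linear Convergence of the Alternating Subspace Method for Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Alternating Subspace Method (ASM) of Zhu, Ma, Li, and Li solves the LASSO problem by restricting the least-squares step of ADMM to the support found by soft thresholding. Its global convergence theorem needs generic data, an enlarged support, a safe averaging rule, and equal step sizes $v=\hat v\le 4/\|A\|^2$. We prove that ASM on the exact support converges linearly on every LASSO problem and for all $v,\hat v>0$, provided the averaging factor is below a threshold depending only on $v\|A\|^2$ and $\hat v/v$. An adaptive rule gives the same guarantee without knowing this threshold. For $v=\hat v\le4/\|A\|^2$, the plain iteration with averaging factor $1/2$ already converges linearly. Counterexamples show that no single averaging factor works for all step sizes, and that the original safe averaging scheme can also fail for large ones.

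**Index Terms**—Compressed sensing, alternating subspace method, LASSO problem, operator splitting, linear convergence, Hardy inequality

## I. Introduction

Sparse recovery estimates a signal with few nonzero entries from noisy measurements $y\in\mathbb R^M$ taken with a matrix $A\in\mathbb R^{M\times N}$. A standard model is

$$
\text{(LASSO)}\qquad \min_{x\in\mathbb R^N}F(x):=h(x)+\lambda\|x\|_1,\qquad h(x):=\tfrac12\|y-Ax\|^2,\quad\lambda>0. \tag{1}
$$

ADMM [2] treats (1) by alternating soft thresholding with a regularized least-squares (RLS) solve in $\mathbb R^N$. The Alternating Subspace Method (ASM) of Zhu, Ma, Li, and Li [1] performs this solve only on the support of the thresholded vector, and then averages the result with the previous iterate. Its parameters are a thresholding step size $v$, an RLS step size $\hat v$, and an averaging factor $d$.

The restriction makes the iteration map discontinuous, so the theory of ADMM no longer applies. To our knowledge, the best guarantee for ASM with close support tracking is [1, Theorem 3]. It assumes a unique, strictly complementary solution and columns in general position. It adds a band of nearly active indices to the support and shortens steps so that no excluded index crosses the threshold. Its proof covers $v=\hat v\le4/\|A\|^2$. Larger step sizes are handled in [1, Sec. VI-A], again for generic data, by keeping further indices until a test allows their removal. This leaves a basic question: *does tracking the exact support force any restriction on the step sizes or on the data?*

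We show that it does not. The results are as follows.

1. **Arbitrary step sizes.** For all $v,\hat v>0$, ASM on the exact support converges linearly on every LASSO problem when $d$ is small enough. The threshold for $d$ is independent of the dimensions, $y$, $\lambda$, and the starting point (Theorem 1). An adaptive rule finds a suitable factor by itself (Theorem 2).
2. **No safeguards in the known range.** For $v=\hat v\le4/\|A\|^2$, the factor $d=1/2$ suffices. The safeguarded scheme of [1] also converges without genericity, on a strictly larger range of step sizes (Theorem 3).
3. **Necessity.** Every fixed $d$ admits a cycle for some step size. The safeguarded scheme of [1] can fail too, even on generic data (Theorem 4).

The ASM direction is a regularized form of the semismooth Newton direction of Griesse and Lorenz [3]. Hans and Raasch [4] globalize that method for strictly convex problems by modifying the direction through complementarity subproblems. Patrinos, Stella, and Bemporad [5] use a line search on the forward-backward envelope, with $v<1/\|A\|^2$. Recent globally convergent Newton-type methods include [6], [7]. All of these iterations differ from ASM. In continuous time, convergence without a step-size restriction is known for regularized Newton and proximal gradient dynamics [8], [9]. Those systems can be written with Lipschitz vector fields, whereas ASM takes explicit steps along a discontinuous one. Controlling the resulting error is the main step of our proof.

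We borrow several tools. The envelope comes from [5], and the use of the proximal residual for ASM comes from [1]. The passage from descent to a linear rate follows Robinson [10] and Luo and Tseng [11]. Selecting a good scale from a square-function estimate is a standard device in analysis; compare [12]. Adding a quadratic constraint to a Lyapunov inequality is as in [13]. Cycles that shift the coordinates of a circulant problem were used for the Newton-min method by Ben Gharbia and Gilbert [14].

Sec. III rewrites ASM in terms of the proximal residual. Sec. IV treats arbitrary step sizes, Sec. V treats moderate ones, and Sec. VI gives the counterexamples. Longer proofs are in the appendices.

## II. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_P^2:=u^TPu$, and $u_J$ for the restriction of $u$ to an index set $J$. The solution set of (1) is $X^*\ne\emptyset$ and the optimal value is $F^*$. We assume $A\neq0$. For fixed $v,\hat v>0$, put

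$$
\tau:=v\lambda,\quad Q:=vA^TA,\quad L:=v\|A\|^2,\quad H:=I-Q,
$$

$$
\gamma:=\frac{v}{v+\hat v},\quad\theta:=1-\gamma,\quad B:=I-\theta H=\gamma I+\theta Q,\quad\kappa:=\frac{2+L}{\gamma}>2.
$$

With $\mathcal S_\tau$ denoting soft thresholding at level $\tau$, define

$$
\mu(x):=x-v\nabla h(x),\qquad z(x):=\mathcal S_\tau(\mu(x)),\qquad R(x):=z(x)-x.
$$

The *proximal residual* $R$ is piecewise affine and $\kappa$-Lipschitz, and it vanishes exactly on $X^*$. We write $x^k$ for the averaged iterate, called $x^k_{\rm ave}$ in [1], and $\mu^k,z^k,R^k$ for the values at $x^k$. Linear convergence means R-linear convergence.

## III. Rewriting ASM via the Proximal Residual

### A. Preliminaries of ASM on LASSO

Let $E^k:=\operatorname{supp}z^k$ and $p^k:=(\mu^k-z^k)/\tau$. Given an index set $\mathcal E^k\supseteq E^k$ and a factor $d^k\in(0,1]$, one step of ASM is

$$
\begin{aligned}
\tilde x^k&=\arg\min\Big\{h(u)+\tfrac1{2\hat v}\|u-z^k+\hat v\lambda p^k\|^2:\ \operatorname{supp}u\subseteq\mathcal E^k\Big\},\\
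x^{k+1}&=(1-d^k)x^k+d^k\tilde x^k.
\end{aligned}\tag{2}
$$

The plain iteration ASM-L1 of [1, Eq. (15)] has $\mathcal E^k=E^k$, $\hat v=v$, and $d^k=1/2$. We measure elapsed time by $t_k:=\sum_{j<k}d^j$.

The *generic conditions* of [1] require a unique solution $x^*$ with

$$
\omega_0:=\min_{i\notin\operatorname{supp}x^*}\big(1-|\mu_i(x^*)|/\tau\big)>0.
$$

They also require that any $M$ columns of $A$ be independent, and that no submatrix with more than $M$ columns have a $\pm1$ vector in its row space.

**Definition 1 (Safeguarded ASM).** A step is *safe* if $|\mu_i^{k+1}|\le\tau$ for all $i\notin\mathcal E^k$. Fix $\epsilon,\alpha,d_I\in(0,1)$ and $C_0>0$. Safeguarded ASM uses $\hat v=v$, the set

$$
\mathcal E^k=\mathcal E_0^k:=\{i:\ |p_i^k|\ge1-\epsilon\ \text{ or }\ |x_i^k|\ge C_0\},
$$

and the largest safe factor in $\{d_I,\alpha d_I,\alpha^2d_I,\dots\}$.

This is the scheme of [1, Theorem 3]. We have stated its averaging rule through the safety property that the rule is meant to enforce and that the proof in [1] uses.

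### B. The ASM Direction

Drop the index $k$, and let $D$ be the coordinate projection onto $\mathcal E$. Set

$$
s:=\tilde x-x,\qquad\eta:=DHs,\qquad\chi:=(I-D)Hs,\qquad\zeta:=\eta-s.
$$

Thus $\eta+\chi$ is the velocity of $\mu$ along $s$, and $\eta^T\chi=0$.

**Lemma 1.** *Every step of (2) satisfies $\|s\|\le\kappa\|R\|$ and*

$$
s=R+\theta\eta,\qquad\chi=HR-B\eta, \tag{3}
$$

$$
\gamma s=R+\theta\zeta,\qquad\gamma\eta=R+\zeta,\qquad\gamma\chi=-(QR+B\zeta). \tag{4}
$$

*Proof:* Off $\mathcal E$ we have $\tilde x_i=z_i=0$, so $s_i=R_i$. On $\mathcal E$, the optimality condition in (2) and the identity $R=-v(\nabla h(x)+\lambda p)$ give $s-R+(\hat v/v)(Qs-R)=0$, that is, $Bs=R$. Hence $s=R+\theta\eta$. The other identities follow by substitution, using $\chi=Hs-\eta=-Qs-\zeta$.

The vectors $s-R=\theta\eta$ and $R-Bs=\theta\chi$ are orthogonal. Therefore

$$
\gamma\|s\|^2\le\|s\|_B^2+\|R\|^2=R^T(I+B)s\le(2+L)\|R\|\|s\|.\qquad\blacksquare
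$$

### C. From Descent to Linear Convergence

The forward-backward envelope [5], multiplied by $v$, is

$$
\varphi(x):=vF(z)+\tfrac12R^THR=\tfrac12x^THx-\tfrac12\|z\|^2+\tfrac v2\|y\|^2, \tag{5}
$$

where $z=z(x)$ and $R=R(x)$. The two expressions agree because $\tau\|z\|_1=(\mu-z)^Tz$. The second shows that $\varphi$ is continuously differentiable for every $v$, with $\nabla\varphi=-HR$.

**Lemma 2.** *Let $W=\beta\varphi+\Psi$, where $\beta>0$, $0\le\Psi\le C\|R\|^2$, and $W\ge\beta vF^*$ on $\mathbb R^N$. Suppose a sequence generated by (2) admits indices $0=k_0<k_1<\cdots$ and constants $c,T_->0$ such that $T_-\le t_{k_{j+1}}-t_{k_j}\le1$ and*

$$
W(x^{k_{j+1}})\le W(x^{k_j})-c\sum_{k_j\le k<k_{j+1}}d^k\|R^k\|^2
$$

*for all $j$. Then there are $x^\infty\in X^*$ and $C',c'>0$ with $\|x^k-x^\infty\|\le C'e^{-c't_k}$ for all $k$.*

*Proof:* Given in Appendix A. ∎

## IV. Threshold Crossings, Averaging and Global Convergence

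In this section $\mathcal E^k=E^k$, and $v,\hat v>0$ are arbitrary.

### A. A Lyapunov Function for All Step Sizes

The proof in [1] requires $\|R\|$ to decrease, which restricts $v$. We use instead

$$
V(x):=\gamma\varphi(x)+\tfrac12\|R\|_{I+Q}^2=\gamma vF(z)+\tfrac12\|R\|_{I+B}^2\ \ge\ \gamma vF^*. \tag{6}
$$

Join the iterates by the polygon $x(t):=x^k+(t-t_k)s^k$ for $t_k\le t\le t_{k+1}$. Write $\mu(t),z(t),R(t)$ for the values at $x(t)$, and extend $s,\eta,\chi,\zeta$ as step functions. Define the *crossing defect*

$$
m(t):=\dot z(t)-\eta(t),\qquad\text{so that}\qquad\dot R=\zeta+m\quad\text{a.e.}
$$

It vanishes on any step during which no $|\mu_i|$ meets the threshold $\tau$.

**Proposition 1.** *For almost every $t\in[t_k,t_{k+1}]$,*

$$
\frac{d}{dt}V(x(t))=-\|R^k\|^2-\|\zeta\|_B^2+(R(t)-R^k)^T\big[(I+Q)\zeta-\gamma Hs\big]+R(t)^T(I+Q)m(t). \tag{7}
$$

*Proof:* By the chain rule, the derivative is $R(t)^T[(I+Q)(\zeta+m)-\gamma Hs]$. Write $R=R^k$. By (4), the relation $\eta^T\chi=0$ reads

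$$
R^T(B+Q)\zeta=-\|R\|_Q^2-\|\zeta\|_B^2.
$$

Using $\gamma s=R+\theta\zeta$, we obtain

$$
R^T[(I+Q)\zeta-\gamma Hs]=R^T(B+Q)\zeta-R^THR=-\|R\|^2-\|\zeta\|_B^2.\qquad\blacksquare
$$

### B. Averaging Out the Threshold Crossings

The third term in (7) is small for short steps. The last term need not be small, however short the step, because an index may lie arbitrarily close to the threshold. We therefore estimate the defect only after integrating it over many steps.

**Lemma 3.** *Consider steps $a\le k<b$ of total length $T:=t_b-t_a\le1/(2\kappa^2)$, and put $\Lambda:=2\kappa^2\|R^a\|$. On $[t_a,t_b]$, the norms of $\dot R$, $\dot\mu$, $\zeta$, and $m$ are at most $\Lambda$. If moreover $\delta\in(0,1)$ and $d^k\le\delta^3T$ for these steps, then*

$$
\Big\|\int_{t_a}^{t_b}m(t)\,dt\Big\|\le\Lambda T\left(\frac7{\sqrt{\log(1/\delta)}}+\frac{\kappa T}2\right). \tag{8}
$$

*Proof:* Given in Appendix B. ∎

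The proof has two ingredients. On any time interval, the relation $\eta^T\chi=0$ bounds the integrated defect in terms of the *net* displacement of the coordinates that meet the threshold, however often they cross it. Hardy's inequality then gives a time scale on which these displacements are small on average. Neither ingredient involves the dimension.

### C. Global Convergence on the Exact Support

Put $d_0:=\exp(-10^5\kappa^6)$, and recall that $\kappa=(2+v\|A\|^2)(1+\hat v/v)$.

**Proposition 2.** *If $d^k\le d_0$ for $a\le k<b$ and $t_b-t_a\ge1/2$, then*

$$
V(x^b)\le V(x^a)-\frac12\sum_{a\le k<b}d^k\|R^k\|^2. \tag{9}
$$

*Proof:* Given in Appendix C. ∎

**Theorem 1 (Global convergence for arbitrary step sizes).** *Let $A$, $y$, $\lambda>0$, $v,\hat v>0$, and $x^0$ be arbitrary. Run (2) with $\mathcal E^k=E^k$, $0<d^k\le d_0$, and $\sum_kd^k=\infty$. Then*

$$
\sum_{k\ge0}d^k\|R^k\|^2\le2\big(V(x^0)-\gamma vF^*\big),
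$$

*and there are $x^\infty\in X^*$ and $C,c>0$ such that*

$$
\|x^k-x^\infty\|\le Ce^{-ct_k}\qquad\text{for all }k.
$$

*In particular, every constant factor $d\le d_0$ gives linear convergence.*

*Proof:* Cut the sequence into runs whose lengths lie in $[1/2,1]$. Proposition 2 applies to each run. Summing (9) gives the first claim, and Lemma 2 with $W=V$ gives the second. ∎

The constants $C,c$ depend on the problem and the starting point. The value of $d_0$ is far too small to use directly. Its role is to show that the following rule terminates within a uniform bound.

### D. An Adaptive Averaging Strategy

**Definition 2 (Refinement Rule).** The iteration proceeds in rounds. From the current point $x^a$, try $n=1,2,4,\dots$ in turn. Each trial starts at $x^a$ and takes $n$ steps of (2) with $\mathcal E^k=E^k$ and $d^k=1/(2n)$. Keep the first trial that satisfies (9) with $b=a+n$, and discard the earlier ones.

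The first trial is a single step with factor $1/2$. The rule never enlarges the support and needs no estimate of $\|A\|$.

**Theorem 2 (Convergence under the Refinement Rule).** *For every LASSO problem, all $v,\hat v>0$, and every $x^0$, each round uses fewer than $2/d_0$ RLS solves. The retained iterates converge to some $x^\infty\in X^*$, linearly in the total number of solves.*

*If $\hat v\ge v$ and $|\mu_i(x^\infty)|\ne\tau$ for all $i$, then eventually $E^k=\operatorname{supp}x^\infty$ and every round consists of one step with $d^k=1/2$.*

*Proof:* Given in Appendix D. ∎

For $\hat v=v$ and generic data, the method thus ends as plain ASM-L1, and the local analysis of [1, Theorem 1] applies unchanged.

## V. Large Averaging Factors for Moderate Step Sizes

In the range covered by [1], small averaging factors are unnecessary, and the index sets may be chosen freely.

**Theorem 3 (Convergence for moderate step sizes).** *Let $\hat v=v$, and let $\mathcal E^k\supseteq E^k$ be arbitrary. On every LASSO problem and from every $x^0$, iteration (2) converges linearly to some $x^\infty\in X^*$ in each of the following cases:*

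1. *$v\|A\|^2\le4$ and $d^k\equiv1/2$.*
2. *$v\|A\|^2<8-4d_I$ for some $d_I\in(0,1)$, every step is safe, $d^k\le d_I$, and $\inf_kd^k>0$.*

*Safeguarded ASM falls under case 2 whenever $v\|A\|^2<8-4d_I$. If in addition $|\mu_i(x^\infty)|<(1-\epsilon)\tau$ off $\operatorname{supp}x^\infty$, then $\mathcal E_0^k=\operatorname{supp}x^\infty$ for all large $k$.*

*Proof:* Given in Appendix E. ∎

Case 1 covers plain ASM-L1. Since $8-4d_I>4$, the last two assertions contain [1, Theorem 3]. For $d_I=1/2$, the bound on $v\|A\|^2$ rises from $4$ to $6$.

## VI. Cycles for Large Step Sizes

The averaging threshold in Theorem 1 cannot be replaced by a universal constant. Nor can the Refinement Rule be replaced by the safeguards of Definition 1.

**Theorem 4 (Nonconvergence).**

1. *For every $d\in(0,1]$, there are a LASSO problem satisfying the generic conditions, a step size $v=\hat v$, and a starting point for which (2) with $\mathcal E^k=E^k$ and $d^k\equiv d$ is periodic and nonconstant.*
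2. *For all $\epsilon,\alpha\in(0,1)$ and $C_0>0$, there are a $3\times3$ LASSO problem satisfying the generic conditions with $\omega_0>\epsilon$, a step size, and a starting point for which safeguarded ASM with $d_I=1/2$ does not converge.*

*Proof:* Given in Appendix F. ∎

Both constructions use invertible matrices and nonzero starting points. In the second, $E^k$ equals the optimal support at every step. The oscillation comes entirely from indices entering and leaving the band in $\mathcal E_0^k$.

## VII. Conclusion

ASM can track the exact support with arbitrary step sizes and still converge linearly on every LASSO problem. The averaging factor must then adapt to the step sizes, and the Refinement Rule does this automatically. For $v=\hat v\le4/\|A\|^2$, the plain iteration needs no modification. We have not determined the largest value of $v\|A\|^2$ that is admissible for $d=1/2$, or whether $d_0$ can be taken polynomial in $1/\kappa$.

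## Appendix A: Proof of Lemma 2

Robinson [10, Proposition 1] proved that a set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $R^{-1}$ at $0$, this gives $\varepsilon_1,C_1>0$ such that

$$
\operatorname{dist}(x,X^*)\le C_1\|R(x)\|\quad\text{whenever }\|R(x)\|\le\varepsilon_1.
$$

On $X^*$ we have $\varphi=vF^*$ and $\nabla\varphi=0$. Since $\nabla\varphi$ is Lipschitz, there is a $C_2$ with

$$
W(x)-\beta vF^*\le C_2\|R(x)\|^2\quad\text{whenever }\|R(x)\|\le\varepsilon_1. \tag{10}
$$

Put $r_j:=\|R^{k_j}\|$, $w_j:=W(x^{k_j})-\beta vF^*\ge0$, and $T_j:=t_{k_{j+1}}-t_{k_j}$. The sums below run over the $j$th run. Lemma 1 gives $\|R^{k+1}-R^k\|\le\kappa^2d^k\|R^k\|$. Hence every $k$ in the run satisfies

$$
\|R^k\|\le e^{\kappa^2}r_j,\qquad r_j\le\|R^k\|+\kappa^2\sum_ld^l\|R^l\|.
$$

Multiply the second inequality by $d^k$, sum, and apply Cauchy–Schwarz. This yields $T_jr_j^2\le(1+\kappa^2)^2\sum_kd^k\|R^k\|^2$. Thus $w_{j+1}\le w_j-c_1r_j^2$ for some $c_1>0$, and $r_j\to0$.

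By (10), $w_j$ eventually decays geometrically, and so does $r_j^2\le w_j/c_1$. The path length of the $j$th run is at most $\kappa e^{\kappa^2}r_j$. The iterates therefore converge, geometrically in $j$, to a zero of $R$. Since $t_k\le j+1$ in the $j$th run, the claim follows. ∎

## Appendix B: Proof of Lemma 3

Shift time so that the run occupies $[0,T]$. On step $k$, Lemma 1 bounds $\|\dot R\|$, $\|\dot\mu\|=\|Hs\|$, and $\|\zeta\|=\|(DH-I)s\|$ by $\kappa^2\|R^k\|$. Hence

$$
\sup\|R(t)\|\le\|R^a\|+\kappa^2T\sup\|R(t)\|,
$$

so $\sup\|R(t)\|\le2\|R^a\|$ and all three norms are at most $\Lambda$. Both $\dot z_i$ and $\eta_i$ lie between $0$ and $\dot\mu_i$, so $\|m\|\le\Lambda$ as well.

For $[t,t+l]\subseteq[0,T]$, let $J=J(t,l)$ be the set of indices $i$ with $|\mu_i|=\tau$ somewhere in this interval. Define

$$
\Gamma(t,l):=\|(\mu(t+l)-\mu(t))_J\|.
$$

### A. The Defect on One Interval

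We claim that for $l\ge\delta^2T$,

$$
\Big\|\int_t^{t+l}m\Big\|\le\Gamma(t,l)+\Lambda l\,(\kappa T/2+2\delta). \tag{11}
$$

Let $t'$ be the first node $t_k\ge t$. Then $t'-t\le\delta^3T\le\delta l$. A bar denotes the mean over $[t',t+l]$.

For $i\notin J$, the sign of $|\mu_i|-\tau$ is constant on $[t,t+l]$. This interval contains every node whose support is used on $[t',t+l]$. Since $\mathcal E^k=E^k$, on $[t',t+l]$ we have $m_i=0$, and one of $\eta_i,\chi_i$ vanishes identically. With $c:=\bar\eta+\bar\chi=\overline{\dot\mu}$, it follows that

$$
\bar\eta^T\bar\chi=\bar\eta_J^T(c_J-\bar\eta_J)=\tfrac14\|c_J\|^2-\|\bar\eta_J-\tfrac12c_J\|^2. \tag{12}
$$

By (3), $\chi=HR^a+e-B\eta$, where $e:=H(R^k-R^a)$ on step $k$. Since $\|H\|\le\gamma\kappa$, we have $\|e\|\le\gamma\kappa\Lambda T$. Averaging the identity $\eta^T\chi=0$ and using $B\succeq\gamma I$ gives

$$
\bar\eta^T\bar\chi=\overline{\|\eta-\bar\eta\|_B^2}-\overline{(\eta-\bar\eta)^Te}\ \ge\ -\frac{\sup\|e\|^2}{4\gamma}\ \ge\ -\frac{(\kappa\Lambda T)^2}4.
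$$

Together with (12), this shows $\|\bar\eta_J-c_J/2\|\le(\|c_J\|+\kappa\Lambda T)/2$.

Soft thresholding is nondecreasing and $1$-Lipschitz, so $\overline{\dot z_i}$ lies between $0$ and $c_i$. Hence $\|\overline{\dot z}_J-c_J/2\|\le\|c_J\|/2$, and therefore

$$
\|\bar m\|\le\|c_J\|+\kappa\Lambda T/2.
$$

Multiply by $t+l-t'$. Moving the left endpoint from $t'$ to $t$ changes each of $\int m$ and $\int\dot\mu$ by at most $\Lambda\delta l$. This proves (11).

### B. Selecting a Time Scale

Hardy's inequality [15, Theorem 327] states that $\int_0^lu(t)^2t^{-2}\,dt\le4\int_0^l\dot u(t)^2\,dt$ for Lipschitz $u$ with $u(0)=0$. For any scalar Lipschitz function $u$ on $[0,T]$ with zero set $Z$, it implies

$$
\iint_{t<t',\ [t,t']\cap Z\ne\emptyset}\frac{(u(t')-u(t))^2}{(t'-t)^3}\,dt\,dt'\le8\int_0^T\dot u^2. \tag{13}
$$

To see this, bound the numerator by $2u(t')^2+2u(t)^2$. In the first term, $t$ is at most the last zero $\sigma(t')$ before $t'$. Integration in $t$ leaves at most $u(t')^2/(t'-\sigma(t'))^2$. Apply Hardy's inequality on each component of $\{u\ne0\}$ whose left endpoint is a zero. The total is at most $4\int_0^T\dot u^2$. The second term is symmetric.

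Apply (13) to $u=\mu_i-\tau$ and $u=\mu_i+\tau$, and sum over $i$. This gives

$$
\int_0^T\left(\int_0^{T-l}\frac{\Gamma(t,l)^2}{l^2}\,dt\right)\frac{dl}l\le16\Lambda^2T.
$$

The interval $[\delta^2T,\delta T]$ has measure $\log(1/\delta)$ under $dl/l$. It therefore contains an $l$ for which the inner integral is at most $16\Lambda^2T/\log(1/\delta)$. For this $l$, Cauchy–Schwarz gives

$$
\frac1l\int_0^{T-l}\Gamma(t,l)\,dt\le\frac{4\Lambda T}{\sqrt{\log(1/\delta)}}. \tag{14}
$$

### C. Averaging over the Intervals

By Fubini's theorem,

$$
\frac1l\int_0^{T-l}\Big(\int_t^{t+l}m\Big)dt=\int_0^Tw\,m
$$

for a weight $w$ with $0\le w\le1$ and $\int_0^Tw=T-l$. This vector differs from $\int_0^Tm$ by at most $\Lambda l\le\Lambda\delta T$. Combining (11) and (14), we get

$$
\Big\|\int_0^Tm\Big\|\le\Lambda T\left(\frac4{\sqrt{\log(1/\delta)}}+3\delta+\frac{\kappa T}2\right).
$$

Since $\delta^2\log(1/\delta)\le1$, (8) follows. ∎

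## Appendix C: Proof of Proposition 2

Put $T_0:=1/(64\kappa^5)$ and $\delta:=\exp(-10^4\kappa^6)$. Then $d_0\le\delta^3T_0/4$.

Cut the run each time the accumulated length reaches $T_0/4$, and join any remainder to the last piece. Every piece has length $T\in[T_0/4,T_0]$ and satisfies the hypotheses of Lemma 3. It suffices to prove (9) for one piece.

Let $r$ be the norm of its initial residual, so that $\Lambda=2\kappa^2r$. Let $\Sigma:=\sum_kd^k\|R^k\|^2$ over the piece. The residual varies by at most $\Lambda T\le r/32$ on the piece, so $\Sigma\ge0.9\,Tr^2$.

The third term in (7) is at most $2\kappa\Lambda^2T$. Replacing $R(t)$ by the initial residual in the last term costs at most $\kappa\Lambda^2T$. Integrating (7) and applying (8), the change in $V$ is at most

$$
-\Sigma+3\kappa\Lambda^2T^2+\kappa r\Lambda T\Big(\frac7{100\kappa^3}+\frac{\kappa T}2\Big)
=-\Sigma+Tr^2\big(12\kappa^5T+0.14+\kappa^4T\big).
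$$

The last bracket is at most $13/64+0.14<0.35$. Hence the change is at most $-\Sigma/2$. ∎

## Appendix D: Proof of Theorem 2

Every trial has total length $1/2$. By Proposition 2, it is accepted once $1/(2n)\le d_0$. The accepted $n$ is thus below $1/d_0$, and the round uses $2n-1<2/d_0$ solves. Lemma 2, with $W=V$ and the rounds as runs, gives linear convergence.

Now assume $\hat v\ge v$ and $|\mu_i(x^\infty)|\ne\tau$ for all $i$. Since $\|s^k\|\le\kappa\|R^k\|\to0$, the first trial of every late round stays in a neighborhood of $x^\infty$ where no $|\mu_i|$ equals $\tau$. In particular, $E^k=\operatorname{supp}x^\infty$.

Along such a trial, $\dot z=\eta$, $\dot R=\zeta$, and the signs of $z$ are fixed. So $V$ is quadratic in time. Its initial derivative is $-\|R\|^2-\|\zeta\|_B^2$ by (7). Its second derivative is, by (6),

$$
\gamma\|\eta\|_Q^2+\|\zeta\|^2+\|\zeta\|_B^2.
$$

From $\eta^T\chi=0$ and $\chi=-Q(\eta-\zeta)-\zeta$, we get $\|\eta\|_Q^2=\eta^TQ\zeta-\eta^T\zeta$. This implies $\|\eta\|_Q^2\le\|\zeta\|_Q^2-2\eta^T\zeta$. Also $\gamma\eta=R+\zeta$, and $\gamma Q\preceq B$ because $\gamma\le\theta$. Hence

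$$
\gamma\|\eta\|_Q^2+\|\zeta\|^2\le\|\zeta\|_B^2-2R^T\zeta-\|\zeta\|^2\le\|\zeta\|_B^2+\|R\|^2.
$$

A step with $d=1/2$ therefore changes $V$ by at most

$$
-\tfrac12(\|R\|^2+\|\zeta\|_B^2)+\tfrac18(\|R\|^2+2\|\zeta\|_B^2)\le-\tfrac14\|R\|^2,
$$

and it is accepted. ∎

## Appendix E: Proof of Theorem 3

Primes denote values after one step. Put

$$
\delta:=x'-x,\qquad\omega:=Q\delta,\qquad\Delta:=\mu'-\mu=\delta-\omega,\qquad\pi:=\Delta-(z'-z).
$$

The number $\pi_i$ is the signed length of the part of the segment from $\mu_i$ to $\mu_i'$ that lies in $[-\tau,\tau]$. It lies between $0$ and $\Delta_i$. If $\pi_i\ne0$, the numbers $-z_i,\pi_i,z_i'$ sum to $\Delta_i$, and each is zero or has the sign of $\Delta_i$. In all cases $z_i\pi_i\le0$.

By (5), $2(\varphi'-\varphi)=(2x+\delta)^T\Delta-\|z'\|^2+\|z\|^2$. Substituting $x=z-R$ gives

$$
2(\varphi'-\varphi)=\sum_i\big[(\delta_i-2R_i)\Delta_i+2z_i\pi_i-(\Delta_i-\pi_i)^2\big],\qquad R'=R-\omega-\pi. \tag{15}
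$$

### A. The Factor 1/2

Define

$$
W(x):=2\varphi(x)+\sum_i\big[3R_i^2+1.2\min(R_i^2,x_i^2)\big].
$$

By (5) and $L\le4$, we have $W\ge2vF(z)+R^T(4I-Q)R\ge2vF^*$. Using (15), write $W'-W=\sum_iG_i$. We bound each $G_i$ in terms of $(\delta_i,\omega_i)$, dropping the index from the scalar variables.

*Indices in $\mathcal E$.* Here $R=\delta+\omega$ by (3), and $R'=\delta-\pi$. Bounding $\min(R'^2,x'^2)$ by $R'^2$ gives $G_i\le G(z,\pi)$, where

$$
G(z,\pi):=(\delta-2R)\Delta+2z\pi-(\Delta-\pi)^2+4.2(\delta-\pi)^2-3R^2-1.2\min\big(R^2,(z-R)^2\big).
$$

Fix $\delta$ and $\omega$. If $\pi\ne0$, then $(z,\pi)$ lies in the triangle with vertices $(0,0)$, $(-\Delta,0)$, $(0,\Delta)$. Since $G$ is convex in $\pi$, its maximum over the triangle is attained on the side $\pi=0$ or on the side $z=\pi-\Delta$. On the latter side, $G$ is the maximum of two quadratics in $\pi$ with leading coefficients $5.2$ and $4$. It is therefore maximal at an endpoint. Consequently $G_i\le\max(q_1,q_2)$, where

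$$
\sup_zG(z,0)=q_1:=-0.8\delta^2-5\delta\omega-2\omega^2,\qquad G(0,\Delta)=q_2:=-5.2\delta^2-9.4\delta\omega+2\omega^2.
$$

*Indices outside $\mathcal E$.* Here $z=0$, $R=-x=2\delta$, and $x'=-\delta$. Bounding $\min(R'^2,x'^2)$ by $\delta^2$ gives

$$
G_i\le-3\delta\Delta-(\Delta-\pi)^2+3(2\delta-\omega-\pi)^2-15.6\delta^2.
$$

The right side is convex in $\pi$. Its values at $\pi=0$ and $\pi=\Delta$ are

$$
q_3:=-7.6\delta^2-7\delta\omega+2\omega^2,\qquad q_4:=-15.6\delta^2+3\delta\omega.
$$

*Summation.* Let $q_0:=8.4\delta\omega-2.1\omega^2$. Its sum over all coordinates is $2.1\,\delta^T(4Q-Q^2)\delta\ge0$. Each form $q_j+q_0$ is negative definite:

| $j$ | $q_j+q_0$ | Discriminant |
|---|---|---|
| 1 | $-0.8\delta^2+3.4\delta\omega-4.1\omega^2$ | $-1.56$ |
| 2 | $-5.2\delta^2-\delta\omega-0.1\omega^2$ | $-1.08$ |
| 3 | $-7.6\delta^2+1.4\delta\omega-0.1\omega^2$ | $-1.08$ |
| 4 | $-15.6\delta^2+11.4\delta\omega-2.1\omega^2$ | $-1.08$ |

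All decimals are exact. Thus, for an absolute constant $c>0$,

$$
W'-W\le-4c(\|\delta\|^2+\|\omega\|^2)\le-c\|R\|^2.
$$

Lemma 2 with $k_j=j$ proves case 1.

### B. Safe Steps

Let $w:=Qs$, so that $\delta=ds$ and $\omega=dw$.

For $i\in\mathcal E$, we have $2R_i=s_i+w_i$. By (15), $R_i'$ lies between $R_i-ds_i$ and $R_i-dw_i$. Checking both endpoints gives $R_i'^2-R_i^2\le-ds_iw_i$.

For $i\notin\mathcal E$, we have $R_i=s_i$, and safety gives $R_i'=(1-d)s_i$. Hence

$$
R_i'^2-R_i^2=-d(2-d)s_i^2\le-ds_iw_i+\frac{dw_i^2}{8-4d}.
$$

Since $s^Tw\ge\|w\|^2/L$, summation yields

$$
\|R'\|^2-\|R\|^2\le-c_1d\|w\|^2,\qquad c_1:=\frac1L-\frac1{8-4d_I}>0.
$$

The $i$th summand in (15) is at most $d(ds_i-2R_i)(s_i-w_i)$. Inserting the two expressions for $R_i$, we obtain

$$
2(\varphi'-\varphi)\le d\big[-(1-d_I)\|s\|^2+2\|s\|\|w\|+\|w\|^2\big].
$$

Put $W:=\|R\|^2+\beta\varphi$. For small enough $\beta\in(0,1/L]$, there is a $c_2>0$ such that

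$$
W'-W\le-c_2d(\|s\|^2+\|w\|^2)\le-c_2d\|R\|^2,\qquad W\ge\beta vF^*+\tfrac12\|R\|^2. \tag{16}
$$

Lemma 2 proves case 2.

For safeguarded ASM, every excluded index has $|\mu_i^k|<(1-\epsilon)\tau$, so a safe factor exists at each step. Inequality (16) did not use a lower bound on $d^k$. It bounds $\|R^k\|$, so $\|Hs^k\|\le K$ for some $K>0$. Every factor at most $\epsilon\tau/K$ is then safe, and

$$
d^k\ge\min(d_I,\alpha\epsilon\tau/K)>0.
$$

Finally, the claim on $\mathcal E_0^k$ follows from $x^k\to x^\infty$ and the continuity of $\mu$. ∎

## Appendix F: Proof of Theorem 4

Throughout, $v=\hat v=\lambda=1$ and $A=Q^{1/2}$ with $Q\succ0$. The vector $y$ can then be chosen to prescribe $\nabla h$ at one point. The generic conditions reduce to strict complementarity.

### A. A Cycle for Every Fixed Factor

Given $x^*$ with positive entries, prescribe $\nabla h(x^*)=-\mathbf 1$. Then $x^*$ is the solution, and strict complementarity holds because its support is full.

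Put $\rho(x):=Q(x^*-x)$ and $a:=1-2d$. Then $\mu=\mathbf 1+x+\rho$. If $x_j+\rho_j\ge-2$ for all $j$, then by (3) the next iterate $x'$ is the unique solution of

$$
x_j'-x_j=\rho_j'-a\rho_j\quad\text{if }x_j+\rho_j>0,\qquad x_j'=(1-d)x_j\quad\text{otherwise}, \tag{17}
$$

where $\rho'=\rho(x')$.

*The case $d>1/2$.* Take $N=1$, $Q=4/(2d-1)$, and $x^*=1-d+(1+Q)/(2Q)$. At $x=1-d$, we have $\rho=(1+Q)/2$ and $x'=1$. At $x=1$, we have $x+\rho=-1/2$ and $x'=1-d$. This is a cycle.

*The case $d\le1/2$.* Index the coordinates by $\mathbb Z/N\mathbb Z$, with $N$ large, and let $\omega:=2\pi/N$. Let $(Su)_j:=u_{j-1}$. Let $P$ be the orthogonal projection onto the span of $(\cos\omega j)_j$ and $(\sin\omega j)_j$. Set

$$
U:=N^4,\qquad\varepsilon:=\frac{1-d}{2U},\qquad\beta:=\frac{2dN}{U\omega^2},\qquad Q:=(\varepsilon I+\beta P)^{-1},
$$

$$
b:=\frac{a+\varepsilon}{1+\varepsilon},\qquad b_1:=\frac{a+\varepsilon+\beta}{1+\varepsilon+\beta}.
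$$

Both $b$ and $b_1$ lie in $(0,1)$ and tend to $a<1$ as $N\to\infty$.

The matrix $K:=I-aS+(I-S)Q^{-1}$ equals $(1+\varepsilon+\beta)(I-b_1S)$ on the range of $P$, and $(1+\varepsilon)(I-bS)$ on its kernel. It is therefore invertible. With $e_0$ the unit vector at index $0$, define

$$
\rho:=(1+\varepsilon)UK^{-1}e_0,\qquad x:=c\mathbf 1-Q^{-1}\rho,\qquad x^*:=c\mathbf 1,
$$

where $c$ is determined by $x_0=(1-d)x_{-1}$. By construction, $x_{j+1}-x_j=\rho_{j+1}-a\rho_j$ for every $j\ne-1$. We show that for large $N$,

$$
c>0,\qquad -2<x_{-1}+\rho_{-1}<0,\qquad x_j+\rho_j>0\quad(j\ne-1). \tag{18}
$$

Given (18), equation (17) yields $x'=S^{-1}x\ne x$. The problem is invariant under $S$, so the orbit is periodic.

To prove (18), put $\xi:=-\beta P\rho$ and $\psi:=(1+\varepsilon)^{-1}(I-bS)^{-1}(I-S)\xi$. Then $x=c\mathbf 1-\varepsilon\rho+\xi$. Solving the equation for $\rho$ gives

$$
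\xi_j=-\frac{4d+o(1)}{\omega^2}\operatorname{Re}\frac{e^{\mathrm i\omega j}}{1-b_1e^{-\mathrm i\omega}},\qquad\rho_j=\frac{Ub^j}{1-b^N}+\psi_j\quad(0\le j<N),
$$

where the $o(1)$ term does not depend on $j$.

Let $q:=a/(2d)$. Both $1-be^{-\mathrm i\omega}$ and $1-b_1e^{-\mathrm i\omega}$ have modulus $2d+o(1)$ and argument $\omega(q+o(1))$. Also $1-e^{-\mathrm i\omega}=2\mathrm i\sin(\omega/2)e^{-\mathrm i\omega/2}$. Hence, for each fixed integer $j$,

$$
\xi_j-\xi_{j-1}\to2j-1-2q,\qquad\psi_j\to\frac{2j-1-4q}{2d}.
$$

Since $Ub^{N-1}\to0$ and $\varepsilon\rho_0\to(1-d)/2$, we obtain

$$
x_{-1}+\rho_{-1}=\frac{x_{-1}-x_0}d+\rho_{-1}\ \to\ \frac{(1-d)/2+1+2q}d-\frac{3+4q}{2d}=-\frac12.
$$

For the other coordinates, put $\sigma:=\xi+(1-\varepsilon)\psi$. Then

$$
x_j+\rho_j=c+\frac{(1-\varepsilon)Ub^j}{1-b^N}+\sigma_j\qquad(0\le j<N).
$$

The middle term is smallest at $j=N-1\equiv-1$. The vector $\sigma$ is a sinusoid of period $N$, and $\sigma_j-\sigma_{j-1}\to2j+1$ for fixed $j$. Thus both neighbors of $\sigma_{-1}$ exceed it by $1+o(1)$. Such a sinusoid is unimodal on the cycle, so $\sigma_j\ge\sigma_{-1}+1-o(1)$ uniformly in $j\ne-1$. It follows that $x_j+\rho_j\ge1/2-o(1)$ for these $j$.

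Finally, $c=x_{-1}+\varepsilon\rho_{-1}-\xi_{-1}\to+\infty$. This proves (18).

### B. An Oscillation of Safeguarded ASM

For $f\in(0,1)$ and $g>0$, set

$$
r:=\frac1f-1,\qquad q:=\frac gf,\qquad u:=(\sqrt r,\sqrt q,\sqrt q)^T,\qquad Q:=uu^T+\operatorname{diag}(0,1,1).
$$

For a small $\vartheta>0$, put $\omega_0:=\epsilon+\vartheta<1$ and prescribe

$$
x^*=(1,0,0)^T,\qquad-\nabla h(x^*)=(1,\ 1-\omega_0,\ -1+\omega_0)^T.
$$

This problem satisfies the generic conditions. Write $e:=x-x^*$, $\sigma:=e_2+e_3$, and $\psi:=-\sqrt q\,u^Te$. Then $\mu_2=1-\omega_0+\psi$ and $\mu_3=-1+\omega_0+\psi$.

There is a neighborhood of $x^*$, independent of small $\vartheta$, in which $E^k=\{1\}$ and even the full step is safe. There $d^k=1/2$. Index $2$ belongs to $\mathcal E_0^k$ exactly when $\psi\ge\vartheta$, and index $3$ exactly when $\psi\le-\vartheta$. In this neighborhood, (3) becomes

$$
e_1'-e_1=\sqrt{r/q}\,\psi',\qquad2e_i'-e_i=D_{ii}(\psi'-\psi)\quad(i=2,3). \tag{19}
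$$

Consequently,

$$
\psi'=f\psi-g(\sigma'-\sigma),\qquad
2\sigma'-\sigma=\begin{cases}0,&|\psi|<\vartheta,\\ \psi'-\psi,&|\psi|\ge\vartheta.\end{cases} \tag{20}
$$

Let $\mathcal M_0$ and $\mathcal M_1$ be the linear maps on $(\sigma,\psi)$ given by the two cases. They extend continuously to $f=0$. We seek an eigenvalue $-1$ of $\mathcal M:=\mathcal M_1^4\mathcal M_0$.

*The limit $f=0$.* Take $g\in[8,18]$, so that $\nu:=1/(g+2)\in[1/20,1/10]$. Write $\psi_j=gc_j$ and start from $\sigma_0=2$. The map $\mathcal M_0$ gives $\sigma_1=c_1=1$, whatever the value of $\psi_0$. The map $\mathcal M_1$ acts by $c'=(1-2\nu)c+\nu\sigma$ and $\sigma'=\sigma-c'$. Four applications give

$$
\begin{aligned}
c_2&=1-\nu,\qquad c_3=1-3\nu+3\nu^2,\qquad c_4=1-6\nu+13\nu^2-9\nu^3,\\
c_5&=1-10\nu+35\nu^2-51\nu^3+27\nu^4,\\
\sigma_5&=-3+20\nu-51\nu^2+60\nu^3-27\nu^4.
\end{aligned}
$$

On the stated interval, $c_1>c_2>c_3>c_4>c_5>0$. The value $\sigma_5$ increases with $\nu$, from below $-2.1$ to a number in $(-1.5,-1.4)$. The matrix $\mathcal M$ has eigenvalues $0$ and $\sigma_5/2$, the latter with eigenvector $(\sigma_5,gc_5)$.

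*Small $f>0$.* The two eigenvalues remain real and distinct for all $g\in[8,18]$. By the intermediate value theorem, the smaller one equals $-1$ at some $g=g_f$. Normalize its eigenvector by $\sigma_0=2$. As $f\to0$, continuity gives

$$
\psi_0=-g_fc_5+o(1),\qquad\psi_j=g_fc_j+o(1)\quad(1\le j\le4).
$$

Fix $f$ so small that $|\psi_0|<\min_{1\le j\le4}\psi_j$. Rescale the eigenvector, in proportion to $\vartheta$, so that

$$
|\psi_0|<\vartheta<\min_{1\le j\le4}\psi_j.
$$

Then (20) applies $\mathcal M_0$ once and $\mathcal M_1$ four times, and reaches $-(\sigma_0,\psi_0)$. By symmetry, $(\sigma,\psi)$ has period $10$.

Choose $e_2=e_3=\sigma_0/2$, and choose $e_1$ to match $\psi_0$. By (19), $|e_i'|\le|e_i|/2+O(\vartheta)$ for $i=2,3$, while $e_1$ is a linear function of $(\sigma,\psi)$. By induction, the whole orbit satisfies $\|e\|=O(\vartheta)$ and stays in the required neighborhood when $\vartheta$ is small. Since $\sigma_{5j}=(-1)^j\sigma_0\ne0$, the iterates do not converge. ∎
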